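# How the Design Governs the Risk of Graph-Fused Multivariate Regression: A Sharp Spectral Bound and the Price of a Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-Fused Multivariate Regression (GFMR) penalizes the total variation of every subject's fitted outcome, so the design matrix is part of the penalty. We ask which features of the design determine how much noise the fit retains, and answer the question for time series outcomes. On flat stretches the relevant feature is the first Dirichlet eigenvalue $\Lambda$ of a zonotope generated by the covariates. For $M$ time points, noise level $\sigma$ and tuning parameter $\lambda$, we prove a finite-sample oracle inequality with leading stochastic term $\sigma^4M\Lambda/(4\lambda^2)$. The constant $1/4$ is optimal, whereas Gaussian concentration gives the constant $1$. At a jump the relevant feature is the statistical dimension $\delta$ of the cone of jumps that move each subject in the same direction as the true one. For $\lambda$ of order $\sqrt M$, a jump costs between $\delta/2$ and $8\delta$ times $\sigma^2\log M$, for every design. With $p$ predictors, a jump can cost $p\sigma^2\log M$ in a one-way layout, while the cost is bounded independently of $p$ for large Gaussian designs.

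## 1 Introduction

Wearable devices record a long, noisy curve for each participant in a study, and investigators want to relate these curves to covariates such as age and diagnosis. Liu, Yan, Merikangas and Shou [1] introduced GFMR for this task. Its distinguishing choice is to apply total variation (TV) to the fitted curves instead of the coefficient curves, which lets the main computational step be distributed over subjects.

That choice also has a statistical effect. Two studies can share the sample size, the number of predictors and the Gram matrix $X^TX$, so that their least squares estimates have the same distribution. GFMR will still smooth them differently. The stochastic terms of the oracle inequality in [1] do not involve the entries of $X$, so they cannot describe this effect. We therefore ask: *what property of the design determines the risk and the degrees of freedom of GFMR?*

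We treat the chain graph, which is the setting of the accelerometry analysis in [1]. The design enters through one convex polytope, and different features of this polytope matter in different parts of the curve.

Where the signal is flat, the risk is controlled by the polytope's first Dirichlet eigenvalue. Our first main result is an oracle inequality with the best possible constant in front of this eigenvalue (Theorems 2 and 3). The proof interpolates between a projection problem and a survival probability, using an entropy inequality that reads the chain in both directions.

Near a jump, the risk is controlled by a normal cone of the polytope. We show that it equals, to first order, the null risk of isotonic regression ordered by this cone (Theorem 6). Our second main result determines that risk within a factor of four on each side, in every dimension and at every length (Theorem 5).

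Section 4 gives the model and its dual form, Section 5 states the results, and Section 6 evaluates them for concrete designs. All proofs are in the appendices.

## 2 Other Relevant Works

The analysis in [1] follows Hütter and Rigollet [2]. For the scalar fused lasso, logarithmic risk at piecewise constant signals is studied in [3, 4]. Tibshirani and Taylor [5] express the degrees of freedom of any generalized lasso as an expected dimension, which leaves open how that expectation depends on the penalty. A vector-valued fused lasso with the Euclidean norm appears in [6]. Bounding the error of a proximal estimator by a distance to a subdifferential is standard; see [7].

The dual of scalar TV denoising is the taut string problem [8]. Lifshits and Setterqvist [9] showed that a taut string in a strip around Brownian motion spends energy at a constant rate. Lifshits and Podchishchailov [10] computed the rate, which is $\pi^2/24$ for half-width one. In [9] the rate is bounded by $\pi^2/4$, the Dirichlet eigenvalue of $[-1,1]$, using Gaussian isoperimetry. Talagrand's inequality [11] gives the corresponding bound for tubes with any symmetric convex cross-section. Theorem 2 improves this general bound by a factor of four, and no further improvement is possible.

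Our interpolation resembles the vanishing viscosity argument in [12]. The forward and backward entropy formulas we use go back to Föllmer [13], and the conserved quantity in Lemma 8 is the energy of a Schrödinger bridge [14]. The complementary lower bound in Theorem 3 derives a small ball estimate from an approximation estimate, in the spirit of Kuelbs and Li [15]; see also [16]. Its change of variables follows [11].

Multivariate isotonic regression goes back to [17]. The statistical dimension of the scalar monotone cone is a harmonic number [18], and martingale maximal inequalities are a classical tool for scalar isotonic risk [19]. We are not aware of an earlier dimension-free estimate for the cone orders considered here.

## 3 Notations and Operations

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|_{\ell_1}$ for the entrywise $\ell_1$ norm, and $H_L=\sum_{j\le L}1/j$. For a random vector, $\mathrm{Var}$ is the trace of its covariance and $\mathrm{Ent}$ is its differential entropy. The vectors $g_1,g_2,\dots$ are independent standard Gaussians in $\mathbb R^p$, with partial sums $S_j$. The increments of a path $w$ are $\dot w_j=w_j-w_{j-1}$.

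The letter $K$ denotes an origin-symmetric convex body in $\mathbb R^p$, with support function $N_K(v)=\max_{x\in K}\langle x,v\rangle$. Put
$$
A_M(K)=\{(\dot w_1,\dots,\dot w_M): w_0=w_M=0,\ w_j\in K\},\qquad R_M(K)=\mathbb E\,\mathrm{dist}^2(g,A_M(K)).
$$

For a closed convex cone $C$, let $C^\circ$ be its polar and $\Pi_C$ the projection onto it. Its statistical dimension is
$$
\delta(C)=\mathbb E|\Pi_C\xi|^2=\mathbb E\,\mathrm{dist}^2(\xi,C^\circ),
$$
where $\xi$ is standard Gaussian.

## 4 Model and Inference

### 4.1 Regression Model

We observe $Y=X\Gamma^*+\epsilon\in\mathbb R^{n\times M}$ with $M\ge2$. The design $X\in\mathbb R^{n\times p}$ has rank $p$, and the entries of $\epsilon$ are independent $\mathcal N(0,\sigma^2)$. Let $D$ be the incidence matrix of the chain on $M$ points. The GFMR estimator is
$$
\hat\Gamma=\arg\min_\Gamma\ \tfrac12|Y-X\Gamma|^2+\lambda\|X\Gamma D\|_{\ell_1}.
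$$
We study
$$
\mathrm{Risk}=\mathbb E|X(\hat\Gamma-\Gamma^*)|^2,\qquad \mathrm{df}=\sigma^{-2}\sum_{i,j}\mathrm{Cov}\big((X\hat\Gamma)_{ij},Y_{ij}\big).
$$

### 4.2 Dual Form

Let $u_1,\dots,u_n$ be the rows of $U=X(X^TX)^{-1/2}$. Then $\sum_iu_iu_i^T=I_p$, and $h_i=|u_i|^2$ is the leverage of subject $i$. The *design zonotope* is
$$
Z=\Big\{\sum_{i=1}^n a_iu_i:\ |a_i|\le1\Big\}.
$$
It is isometric to the projection of the cube $[-1,1]^n$ onto the column space of $X$.

Set $\beta=(X^TX)^{1/2}\Gamma$, with columns $\beta_j$, and $y=U^TY=\beta^*+\sigma g$. The loss is then $|\hat\beta-\beta^*|^2$.

**Lemma 1.** *Let $\hat a$ be the projection of $y$ onto $A_M(\lambda Z)$. Then $\hat\beta=y-\hat a$. Moreover, for every $a\in A_M(\lambda Z)$ and every $\bar\beta$,*
$$
|\hat\beta-\beta^*|^2+2\langle a-\hat a,\bar\beta\rangle\le|\bar\beta-\beta^*|^2+|\sigma g-a|^2. \tag{1}
$$

The set $A_M(\lambda Z)$ is orthogonal to the constant sequences. Hence $\mathrm{Risk}=\sigma^2R_M(\lambda Z/\sigma)$ whenever $\Gamma^*$ is constant in time.

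## 5 Theoretical Results

**Definition (Design eigenvalue).** For a body $K$, let
$$
\Lambda(K)=\inf_{0\ne\psi\in C_c^\infty(\mathrm{int}\,K)}\frac{\int|\nabla\psi|^2}{\int\psi^2}.
$$
The *design eigenvalue* is $\Lambda(Z)$.

**Theorem 2 (Spectral oracle inequality).** *For every design, every $\Gamma^*$ and every $\lambda>0$,*
$$
\mathrm{Risk}\le\inf_{\bar\Gamma}\Big\{|X(\bar\Gamma-\Gamma^*)|^2+2\lambda\|X\bar\Gamma D\|_{\ell_1}\Big\}+\frac{\sigma^4M\Lambda(Z)}{4\lambda^2}+\frac{\sigma^2p\,(3+\log M)}2 .
$$

**Remark.** The time average of the fit is not penalized, so the loss is always at least a $\sigma^2\chi^2_p$ variable. A term of order $p$ is therefore necessary. The oracle inequality of [1] lacks such a term and cannot hold as stated when $p$ is large.

The next result shows that the eigenvalue term has the right order for every design and the right constant over all designs.

**Theorem 3 (Flat signals).** *Each design has a constant $c(Z)$ with the following properties.*

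*(i) If $\Gamma^*$ is constant in time, $\lambda/\sigma\to\infty$ and $M\sigma^2/\lambda^2\to\infty$, then*
$$
\mathrm{Risk}\sim c(Z)\frac{\sigma^4M}{\lambda^2},\qquad \mathrm{df}\sim 2c(Z)\frac{\sigma^2M}{\lambda^2}.
$$

*(ii) $\Lambda(Z)/8.95\le c(Z)\le\Lambda(Z)/4$.*

*(iii) The supremum of $c(Z)/\Lambda(Z)$ over all designs is $1/4$. In particular, the constant $1/4$ in Theorem 2 is optimal.*

Leverages give explicit bounds on the same constant.

**Proposition 4.** *For every design,*
$$
\frac{\pi p^2}{32n}\le\frac{\pi p^3}{32\big(\sum_i\sqrt{h_i}\big)^2}\le c(Z)\le\frac{\pi^2}{24}\sum_ih_i^2 .
$$
*Every one-way layout attains the upper bound. Designs with independent standard Gaussian rows attain the lower bounds asymptotically, as $n\to\infty$ and then $p\to\infty$.*

We now turn to jumps.

**Definition (Sign cone).** For a nonzero jump $\gamma\in\mathbb R^p$ of the coefficients, let $s_i=\mathrm{sign}((X\gamma)_i)$. Its *sign cone* is
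$$
C=\{v\in\mathbb R^p:\ s_i\langle u_i,v\rangle\ge0\text{ if }s_i\ne0,\quad \langle u_i,v\rangle=0\text{ if }s_i=0\}.
$$
Let $\mathcal I_L(C)$ be the statistical dimension of the cone of $C$-monotone sequences
$$
\{(b_1,\dots,b_L):\ b_j-b_{j+1}\in C\text{ for }1\le j\le L\},\qquad b_{L+1}=0.
$$

**Theorem 5 (Cone-ordered isotonic regression).** *Let $C$ be a sign cone, and put $q=\sum_{s_i\neq0}h_i\le p$. For every $L\ge1$,*
$$
\max\Big\{\frac{\delta(C)}4,\frac12\Big\}H_L\le\mathcal I_L(C)\le\min\Big\{4\delta(C),\frac q2\Big\}H_L .
$$
*For $1\le l\le L$,*
$$
0\le\sqrt{\mathcal I_L(C)}-\sqrt{\mathcal I_l(C)}\le2\sqrt{\delta(C)\,(1+\log(L/l))}. \tag{2}
$$

**Theorem 6 (The price of a jump).** *Fix $X$, $\sigma$, locations $0<t_1<\dots<t_J<1$ with $J\ge1$, and nonzero vectors $\gamma_1,\dots,\gamma_J$ with sign cones $C_1,\dots,C_J$. Suppose $\Gamma^*$ is constant in time except that $\Gamma^*_{\cdot,\tau_k}-\Gamma^*_{\cdot,\tau_k+1}=\gamma_k$ at $\tau_k=\lfloor t_kM\rfloor$. If $M\to\infty$ and $\lambda\asymp\sqrt M$, then*
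$$
\mathrm{Risk}\sim2\sigma^2\sum_{k=1}^J\mathcal I_M(C_k).
$$
*Consequently,*
$$
\frac12\sum_k\delta(C_k)-o(1)\le\frac{\mathrm{Risk}}{\sigma^2\log M}\le8\sum_k\delta(C_k)+o(1).
$$

**Remark.** The upper bound in Theorem 5 is false for general cones. If $C$ is a half-plane, one coordinate is unconstrained and $\mathcal I_L(C)\ge L$. The bound holds here because the loss and the penalty of GFMR both act on fitted values, which makes every sign cone isometric to a section of an orthant.

## 6 Examples

### 6.1 Groups versus Continuous Covariates

In a one-way layout with group sizes $n_1,\dots,n_p$, the zonotope is a box with half-sides $\sqrt{n_k}$. Thus $\Lambda(Z)=\frac{\pi^2}4\sum_k1/n_k$ and $c(Z)=\Lambda(Z)/6$. If $q$ groups jump, the sign cone is a $q$-dimensional orthant and $\mathcal I_M=qH_M/2$.

For independent standard Gaussian rows, $Z/\sqrt n$ tends to a ball of radius $\sqrt{2/\pi}$ as $n\to\infty$. Every direction other than that of a given jump eventually disagrees with it in sign on some subject. The sign cone therefore shrinks to a ray, and $\delta(C)\to1/2$.

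The table takes the limit in $M$ first.

| | Balanced one-way layout | Gaussian rows, $n\to\infty$ |
|---|---|---|
| df at a flat signal, in units of $\sigma^2M/\lambda^2$ | $\pi^2p^2/(12n)$ | $\sim\pi p^2/(16n)$ as $p\to\infty$ |
| Risk per jump, in units of $\sigma^2\log M$ | number of groups that jump | between $1$ and $4+o(1)$, for every $p$ |

At the same $\lambda$, the layout has asymptotically $4\pi/3\approx4.2$ times as many degrees of freedom. By Proposition 4, two designs of the same size with equal leverages cannot differ by a larger factor.

### 6.2 Leverages Are Not Enough

Take $p=2$ and an even integer $m$. Use two rows of leverage $1/2$ and $m$ rows of leverage $1/m$, each along a coordinate axis.

If the two large rows lie on one axis and the small rows on the other, then $c(Z)=\frac{\pi^2}{24}(\frac12+\frac1m)$. If each axis receives one large row and half of the small rows, then $c(Z)\le\frac{\pi^2}{24}\cdot\frac8m$. The two designs have the same Gram matrix and the same leverages, yet the ratio of their degrees of freedom is unbounded in $m$.

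## 7 Conclusion

On a chain, the design affects GFMR through the Dirichlet eigenvalue of its zonotope on flat stretches, and through the statistical dimension of a sign cone at jumps. Both descriptions hold with constants independent of $n$ and $p$. In the regime of Theorem 3, choosing $\lambda=\sigma\sqrt{M\Lambda(Z)/(2k)}$ gives asymptotically between $0.44k$ and $k$ degrees of freedom at a flat signal, whatever the design.

The results assume white Gaussian noise and use the path structure of the dual problem, so they do not cover image grids. The limits in Theorems 3 and 6 are taken at a fixed design. We do not claim that $8.95$ in Theorem 3 or the upper constant $4$ in Theorem 5 is optimal. In particular, we leave open whether $\mathcal I_L(C)\le\delta(C)H_L$ for every sign cone. Orthants would give equality.

## Appendix A: Proofs in Section 4

### A.1 Proof of Lemma 1

Since $X\Gamma=U\beta$, the objective equals, up to a constant,
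$$
\tfrac12|y-\beta|^2+\lambda\sum_{j<M}N_Z(\beta_j-\beta_{j+1}).
$$
When $w_0=w_M=0$, summation by parts gives
$$
\langle\dot w,\beta\rangle=\sum_{j<M}\langle w_j,\beta_j-\beta_{j+1}\rangle. \tag{3}
$$
So the penalty is the support function of $A_M(\lambda Z)$, and Moreau's decomposition gives $\hat\beta=y-\hat a$.

The projection satisfies $\langle\hat a-a,\hat\beta\rangle\ge0$. Substituting $\hat a=\beta^*+\sigma g-\hat\beta$ yields
$$
\langle\hat\beta-\beta^*,\hat\beta-\bar\beta\rangle+\langle a-\hat a,\bar\beta\rangle\le\langle\sigma g-a,\hat\beta-\bar\beta\rangle .
$$
Twice the first term is $|\hat\beta-\beta^*|^2+|\hat\beta-\bar\beta|^2-|\bar\beta-\beta^*|^2$. Twice the right side is at most $|\sigma g-a|^2+|\hat\beta-\bar\beta|^2$. This proves (1). ∎

## Appendix B: Proofs in Section 5

We use the following published results.

- **Anderson's inequality [20].** A centered Gaussian measure gives a symmetric convex set at least as much mass as any translate of that set.
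- **A consequence of Talagrand's inequality [11].** For a standard Gaussian vector $\xi$ and a closed set $A$, we have $\mathbb E\,\mathrm{dist}^2(\xi,A)\le-2\log\mathbb P(\xi\in A)$.
- **The scalar taut string constant [9, 10].** Let $B$ be real Brownian motion. Let $\mathcal J(T)$ be the minimum of $\int_0^T h'^2$ subject to $h(0)=0$, $h(T)=B(T)$ and $|h-B|\le1$. Then $\mathbb E\mathcal J(T)/T\to\pi^2/24$.
- **The scalar monotone cone [18].** The cone $\{b_1\ge\dots\ge b_L\ge0\}$ has statistical dimension $H_L/2$.

### B.1 Proof of Theorem 2

**Lemma 7.** *A Gaussian random walk with step covariance $tI_p$, started at $0$ and conditioned to return to $0$ at step $M$, stays in $K$ with probability at least $e^{-tM\Lambda(K)/2}$. Also,*
$$
R_M(K)\le p+M\Lambda(K). \tag{4}
$$

*Proof.* Let $\psi>0$ be the first Dirichlet eigenfunction of $K$, with its maximum at $x_0$. For Brownian motion killed on leaving $K$,
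$$
e^{-T\Lambda(K)/2}\psi(x_0)=\mathbb E_{x_0}[\psi(B_T);\text{ survival}]\le\psi(x_0)\,\mathbb P_{x_0}(\text{survival}).
$$
By Anderson's inequality, starting at $0$ can only increase the survival probability. Brownian motion is a bridge plus an independent linear function, so passing to the bridge can only increase it again. Take $T=tM$.

For (4), the component of $g$ along constant sequences has expected squared norm $p$. The partial sums of the orthogonal component form a bridge with $t=1$. Apply Talagrand's inequality in that subspace. ∎

The improvement of (4) by a factor of four rests on the next lemma.

**Lemma 8 (Two-sided entropy inequality).** *Let $(\xi,\xi')$ have density proportional to $a(x)b(x')e^{-|x'-x|^2/(2t)}$ on $\mathbb R^p\times\mathbb R^p$, where $a,b\ge0$ are bounded and compactly supported. Then*
$$
\frac p2\log(2\pi et)-\frac{\mathrm{Ent}(\xi'\mid\xi)+\mathrm{Ent}(\xi\mid\xi')}2\ \ge\ p-\frac{\mathrm{Var}(\xi'-\xi)}t .
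$$

*Proof.* By scaling, take $t=1$. Normalize so that the density is $a(x)b(x')\varphi(x'-x)$, where $\varphi$ is the standard Gaussian density. Put $\zeta=\xi'-\xi$ and $m=\mathbb E\zeta$.

Let $P_\tau=e^{\tau\Delta/2}$ be the heat semigroup. For $0<\tau<1$, define
$$
a_\tau=P_\tau a,\qquad b_\tau=P_{1-\tau}b,\qquad \rho_\tau=a_\tau b_\tau,\qquad v_+=\nabla\log b_\tau,\qquad v_-=\nabla\log a_\tau .
$$
Each $\rho_\tau$ is a probability density, and the endpoints $\rho_0,\rho_1$ are the laws of $\xi,\xi'$. Integration by parts gives
$$
\frac d{d\tau}\int a_\tau b_\tau\log b_\tau=\frac12\int\rho_\tau|v_+|^2 .
$$
The integral on the left is continuous on $[0,1]$, because $b_\tau\log b_\tau$ is bounded and converges almost everywhere, while $a_\tau$ is continuous in $L^1$.

The conditional density of $\xi'$ given $\xi=x$ is $b(x')\varphi(x'-x)/b_0(x)$. Hence
$$
\frac p2\log(2\pi e)-\mathrm{Ent}(\xi'\mid\xi)=\frac{p-\mathbb E|\zeta|^2}2+\frac12\int_0^1\!\!\int\rho_\tau|v_+|^2 . \tag{5}
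$$
The same identity holds for $\mathrm{Ent}(\xi\mid\xi')$ with $v_-$ in place of $v_+$.

For every $\tau$, differentiating the Gaussian kernel gives
$$
\int\rho_\tau v_\pm=\pm m,\qquad \int\rho_\tau\langle v_+,v_-\rangle=-\int a_\tau\Delta b_\tau=p-\mathbb E|\zeta|^2 .
$$
Since $|v_+|^2+|v_-|^2=|v_+-v_-|^2+2\langle v_+,v_-\rangle$, Jensen's inequality yields
$$
\int\rho_\tau(|v_+|^2+|v_-|^2)\ge4|m|^2+2(p-\mathbb E|\zeta|^2).
$$
The average of the two versions of (5) is therefore at least $p-\mathbb E|\zeta|^2+|m|^2=p-\mathrm{Var}(\zeta)$. ∎

*Proof of Theorem 2.* We first show that
$$
R_M(K)\le\frac{M\Lambda(K)}4+\frac{p(3+\log M)}2 . \tag{6}
$$
For $t>0$ and $x\in(\mathbb R^p)^M$, define
$$
\Psi_t(x)=-t\log\Big[(2\pi t)^{-p(M-1)/2}\int_{K^{M-1}}e^{-|\dot w-x|^2/(2t)}\,dw\Big],\qquad w_0=w_M=0 .
$$
Let $\mu$ be the probability measure on $K^{M-1}$ proportional to the integrand. Put $d_j=p-\mathrm{Var}_\mu(\dot w_j)/t$, so that $d_j\le p$. Direct differentiation gives
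$$
\partial_t\Psi_t=\frac{p(M-1)}2\log(2\pi et)-\mathrm{Ent}(\mu),\qquad \Delta_x\Psi_t=\sum_{j=1}^Md_j .
$$

Under $\mu$ the path is a Markov chain. Averaging the forward and backward chain rules gives
$$
\mathrm{Ent}(\mu)=\frac{\mathrm{Ent}(w_1)+\mathrm{Ent}(w_{M-1})}2+\sum_{j=2}^{M-1}\frac{\mathrm{Ent}(w_j\mid w_{j-1})+\mathrm{Ent}(w_{j-1}\mid w_j)}2 .
$$
For $2\le j\le M-1$, Lemma 8 applies to the pair $(w_{j-1},w_j-x_j)$. At the first endpoint, the Gaussian maximum entropy bound and $\log z\le z-1$ give
$$
\frac p2\log(2\pi et)-\mathrm{Ent}(w_1)\ge\frac{d_1}2 .
$$
The same holds for $w_{M-1}$ and $d_M$. Therefore
$$
\partial_t\Psi_t\ge\sum_{j=2}^{M-1}d_j+\frac{d_1+d_M}4\ge\Delta_x\Psi_t-\frac{3p}2 . \tag{7}
$$

Now let $\Phi(t)=\mathbb E\,\Psi_t(\sqrt{1-2t}\,g)$ for $0<t\le1/2$. Since $K$ is bounded, $\Psi_t$ and the derivatives involved grow at most quadratically in $x$, locally uniformly in $t$. We may thus differentiate under the expectation. Gaussian integration by parts and (7) give
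$$
\Phi'(t)=\mathbb E\big[(\partial_t\Psi_t-\Delta_x\Psi_t)(\sqrt{1-2t}\,g)\big]\ge-\frac{3p}2 .
$$

Bounding the integrand in $\Psi_t$ by its maximum shows that $\liminf_{t\downarrow0}\Phi(t)\ge R_M(K)/2$. At $x=0$, the bracket in $\Psi_t$ equals $M^{-p/2}$ times the bridge probability in Lemma 7. Hence
$$
\Phi(1/2)\le\frac p4\log M+\frac{M\Lambda(K)}8 .
$$
Together with $R_M(K)/2\le\Phi(1/2)+3p/4$, this proves (6).

Finally, apply (1) with $a$ equal to the projection of $\sigma g$ onto $A_M(\lambda Z)$. By symmetry $\mathbb Ea=0$, and by (3) $\langle\hat a,\bar\beta\rangle\le\lambda\|X\bar\Gamma D\|_{\ell_1}$. Take expectations and use (6) with $K=\lambda Z/\sigma$, for which $\Lambda(K)=\sigma^2\Lambda(Z)/\lambda^2$. ∎

### B.2 Proof of Theorem 3 (i) and (ii)

We will join paths as follows. If $w,w'$ take values in $K$ and $0\le\chi_j\le1$, then $w''=\chi w+(1-\chi)w'$ also takes values in $K$. Its increments are
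$$
\dot w''_j=\chi_j\dot w_j+(1-\chi_j)\dot w'_j+\dot\chi_j(w_{j-1}-w'_{j-1}).
$$
Thus
$$
|g-\dot w''|\le|\chi(g-\dot w)|+|(1-\chi)(g-\dot w')|+\mathrm{diam}(K)\,|\dot\chi| . \tag{8}
$$

**Existence of the constant.** Define $F_M(K)$ like $R_M(K)$, but allow $w_0$ and $w_M$ to be arbitrary points of $K$. Then $F_M\le R_M$, the sequence $F_M$ is superadditive, and $R_M$ is subadditive.

Let $2L\le M$. Apply (8) with $w$ an optimal free path and $\chi_j=\min\{1,j/L,(M-j)/L\}$. Let $w'$ consist of optimal pinned paths on the first and last $L$ steps, and be zero between them. This gives
$$
\sqrt{R_M(K)}\le\sqrt{F_M(K)}+\sqrt{2R_L(K)}+\mathrm{diam}(K)\sqrt{2/L}.
$$
So $F_M/M$ and $R_M/M$ have a common limit $f(K)$, and $F_M\le Mf\le R_M$ by Fekete's lemma.

Replace $K$ by $rK$ with $r\ge1$, take $L=\lceil r^2\rceil$, and use (4). For $M\ge2L$,
$$
Mf(rK)\le R_M(rK)\le\big(\sqrt{Mf(rK)}+O_K(1)\big)^2 . \tag{9}
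$$

Summing increments over blocks of length $k$ and applying Cauchy–Schwarz gives $F_{kM}(\sqrt kK)\ge F_M(K)$. Hence $kf(\sqrt kK)\ge f(K)$. Also, $f(rK)$ is nonincreasing in $r$. Taking $k=\lceil r^2/r_0^2\rceil$ gives $r^2f(rK)\ge(r^2/k)f(r_0K)$ for every $r_0>0$. It follows that
$$
c(K):=\lim_{r\to\infty}r^2f(rK)=\sup_{r>0}r^2f(rK) \tag{10}
$$
exists. It is positive because $F_1(K)>0$, and it is at most $\Lambda(K)/4$ by (6). With $r=\lambda/\sigma$, (9) gives the risk asymptotics in (i).

For the degrees of freedom, let
$$
G(s)=\mathbb E\,\mathrm{dist}^2(sg,A_M(rZ))=s^2R_M(rZ/s).
$$
This function is convex, and $G'(1)=2\,\mathrm{df}$ by Lemma 1. We have shown that $r^2G(s)/M\to c(Z)s^4$ for each $s>0$. Convexity implies that the derivatives converge too, so $r^2\mathrm{df}/M\to2c(Z)$.

**The lower bound.** We need a small ball estimate.

**Lemma 9.** *Let $A$ be a closed convex set with $0$ in its interior, and let $\xi$ be standard Gaussian. If $G(s):=\mathbb E\,\mathrm{dist}^2(s\xi,A)\le bs^4$ for $0<s\le2$, then $\mathbb P(\xi\in A)\ge e^{-4.475b}$.*

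*Proof.* Let $P$ be the projection onto $A$. The map $x-P(x)$ is the $1$-Lipschitz gradient of a convex function. Its Jacobian $Q(x)$ therefore exists almost everywhere and is symmetric, with $0\preceq Q\preceq I$.

Let $\nu(ds)=\frac34s(2-s)\,ds$ on $[0,2]$. This probability measure has mean $1$ and second moment $6/5$. Put
$$
W(s)=\int_0^st\,\nu(dt)=\frac{s^3(8-3s)}{16},\qquad T(x)=\int P(sx)\,\nu(ds)=x-\Theta(x).
$$
Then $T$ is Lipschitz, it takes values in $A$, and $\nabla\Theta(x)=\int Q(sx)\,dW(s)$ almost everywhere. Since $P$ is monotone and equals the identity near $0$, the map $T$ is injective and $\nabla T\succ0$.

Change of variables, Jensen's inequality and Gaussian integration by parts give
$$
-\log\mathbb P(\xi\in A)\le\tfrac12\mathbb E|\Theta(\xi)|^2+\mathbb E\,\mathrm{tr}\,\phi(\nabla\Theta(\xi)),\qquad \phi(z)=-z-\log(1-z).
$$
By Minkowski's inequality, the first term is at most $\frac12(6/5)^2b=0.72b$.

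For the second term, let $v$ be a unit eigenvector of $\nabla\Theta(x)$. Put $q(s)=\langle v,Q(sx)v\rangle\in[0,1]$ and $z(s)=\int_s^2q\,dW\le1-W(s)$. The eigenvalue is $z(0)$, and
$$
\phi(z(0))=\int\phi'(z(s))\,q(s)\,dW(s)\le\int\frac{1-W}W\,q\,dW .
$$
Sum over an eigenbasis and use $G'(s)=2s\,\mathbb E\,\mathrm{tr}\,Q(s\xi)$. The second term is then at most $\int_0^2\omega G'$, where
$$
\omega(s)=\frac{(1-W)W'}{2sW}=\frac{6(1-W)(2-s)}{s^2(8-3s)} .
$$
This function decreases to $\omega(2)=0$ and is $O(s^{-2})$ near $0$. Integrating by parts,
$$
\int_0^2\omega G'\le4b\int_0^2s^3\omega\,ds=4b\int_0^2s(W-1-\log W)\,ds=4b\Big(\frac{88}{15}-\frac{64}9\log2\Big)\le3.751b .
$$
Adding the two terms proves the lemma. ∎

Take an integer $T$, and set $r^2=2^k$ and $M=Tr^2$. Apply Lemma 9 to the set of increments of free paths in $rK$. By (10),
$$
G(s)=s^2F_M(rK/s)\le c(K)Ts^4 .
$$
So, with probability at least $e^{-4.475c(K)T}$, some translate of a $p$-dimensional Brownian path lies in $K$ at all times $j2^{-k}\le T$. These events decrease in $k$. By compactness and continuity, the same bound holds for the event that some translate of the whole path on $[0,T]$ lies in $K$.

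Fix $\eta>0$. On this event, the starting points from which the path stays in the interior of $(1+\eta)K$ have volume at least $\eta^p\,\mathrm{vol}(K)$. The spectral theorem for the Dirichlet heat semigroup bounds the expected volume of these starting points, and gives
$$
\eta^pe^{-4.475c(K)T}\le(1+\eta)^p\exp\Big(-\frac{T\Lambda(K)}{2(1+\eta)^2}\Big).
$$
Let $T\to\infty$ and then $\eta\to0$. We obtain $\Lambda(K)\le8.95\,c(K)$. ∎

### B.3 Proofs of Proposition 4 and Theorem 3 (iii)

**Lower bound.** By (3), every array $b$ satisfies
$$
\mathrm{dist}^2(g,A_M(rZ))\ge2\langle b,g\rangle-|b|^2-2r\sum_{j<M}N_Z(b_j-b_{j+1}).
$$
Extend $g$ to all integer times and take $b_j=\frac\eta2\sum_ke^{-\eta|k|}g_{j-k}$. Then
$$
\mathbb E\langle b_j,g_j\rangle=\frac{p\eta}2,\qquad \mathbb E|b_j|^2=\frac{p\eta^2}4\coth\eta,\qquad b_j-b_{j+1}\sim\mathcal N\Big(0,\frac{\eta^2}2\tanh\frac\eta2\;I_p\Big).
$$
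Let $m=\mathbb EN_Z(g_1)=\sqrt{2/\pi}\sum_i\sqrt{h_i}$. As $\eta\to0$,
$$
f(rZ)\ge\big(\tfrac34+o(1)\big)p\eta-(1+o(1))\,rm\eta^{3/2}.
$$
Choosing $\eta=p^2/(4m^2r^2)$ gives $c(Z)\ge p^3/(16m^2)$. Cauchy–Schwarz gives $(\sum_i\sqrt{h_i})^2\le np$, and both lower bounds follow.

**Upper bound.** First take $K=[-1,1]$, $r^2=2^k$ and $M=Tr^2$. Then $R_M(rK)$ is the expected taut string energy with the constraint imposed only at multiples of $2^{-k}$. By weak compactness in $H^1[0,T]$, these energies increase to $\mathcal J(T)$ as $k\to\infty$. Monotone convergence and (9) give $c([-1,1])=\pi^2/24$.

For a general design, let $w^{(i)}$ be the optimal pinned path in $[-r,r]$ for the scalar noise $\langle u_i,g_j\rangle$, whose variance is $h_i$. The path $\sum_iu_iw^{(i)}$ lies in $rZ$. Its residual is $U^T$ applied to the scalar residuals, and $U^T$ is a contraction. Therefore
$$
R_M(rZ)\le\sum_{h_i>0}h_i\,R_M\big(rh_i^{-1/2}[-1,1]\big),
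$$
which gives $c(Z)\le\frac{\pi^2}{24}\sum_ih_i^2$. In a one-way layout the coordinates decouple and $\sum_ih_i^2=\sum_k1/n_k$, so equality holds.

**Sharpness.** For standard Gaussian rows, the law of large numbers gives $n^{-1/2}N_Z(v)\to\sqrt{2/\pi}\,|v|$ almost surely, uniformly on the unit sphere. By monotonicity and scaling of the eigenvalue,
$$
n\Lambda(Z)\to\frac\pi2\,j_{p/2-1}^2 .
$$
Here $j_\nu$ is the first positive zero of the Bessel function $J_\nu$, and $j_\nu\sim\nu$ as $\nu\to\infty$. Thus $\frac14\lim_n n\Lambda(Z)\sim\pi p^2/32$ as $p\to\infty$.

The two ends of
$$
\frac{\pi p^2}{32n}\le c(Z)\le\frac{\Lambda(Z)}4
$$
are therefore asymptotically equal. This proves the last claim of Proposition 4 and shows that the supremum of $c(Z)/\Lambda(Z)$ is $1/4$. To see that the constant in Theorem 2 is optimal, take $\Gamma^*=0$, let $M\to\infty$, and then let $\lambda\to\infty$. ∎

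### B.4 Proof of Theorem 5

Write $\delta=\delta(C)$. By summation by parts, the polar of the cone of $C$-monotone sequences consists of the arrays whose partial sums lie in $C^\circ$. Hence
$$
\mathcal I_L(C)=\mathbb E\min\Big\{|\theta|^2:\ S_k-\sum_{j\le k}\theta_j\in C^\circ\text{ for all }k\le L\Big\}. \tag{11}
$$
This expression is nondecreasing in $L$. The minimizer is the projection of $g$ onto the $C$-monotone sequences, so each of its entries lies in $C$.

**Lower bounds.** Any feasible $\theta$ satisfies $|\sum_{j\le k}\theta_j|\ge\mathrm{dist}(S_k,C^\circ)$. Hardy's inequality gives
$$
|\theta|^2\ge\frac14\sum_{k\le L}k^{-2}\,\mathrm{dist}^2(S_k,C^\circ),
$$
and the right side has expectation $\delta H_L/4$. Since $C$ contains a ray, we also have $\mathcal I_L(C)\ge H_L/2$.

**Upper bounds.** Define $Vx=(s_i\langle u_i,x\rangle)_{i:s_i\ne0}$. This map is a contraction, and
$$
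Vx\ge0\ \text{ and }\ V^TVx=x\quad(x\in C),\qquad\qquad -V^Ta\in C^\circ\quad(a\ge0). \tag{12}
$$
In particular, $-C\subset C^\circ$.

Fix $j$. For $j\le k\le L$, consider the reverse martingale
$$
m_k=\mathbb E\big[\Pi_C(S_j/j)\mid S_k,S_{k+1},\dots\big]\in C .
$$
We have $S_j/j-\Pi_C(S_j/j)\in C^\circ$. Taking conditional expectations gives $S_k/k-m_k\in C^\circ$.

Let $a_j$ be the coordinatewise maximum of $Vm_j,\dots,Vm_L$, and put $\theta_j=V^Ta_j$. By (12),
$$
m_k-\theta_j=-V^T(a_j-Vm_k)\in C^\circ .
$$
Therefore
$$
S_k/k-\theta_j\in C^\circ\quad(j\le k\le L),\qquad -\theta_j\in C^\circ . \tag{13}
$$
Summing the first relation over $j\le k$ shows that $\theta$ is feasible in (11). Doob's inequality, applied in each coordinate, gives
$$
\mathbb E|\theta_j|^2\le\mathbb E|a_j|^2\le4\,\mathbb E|\Pi_C(S_j/j)|^2=\frac{4\delta}j .
$$
Thus $\mathcal I_L(C)\le4\delta H_L$.

For the other upper bound, consider each $i$ with $s_i\ne0$. Let $\theta^{(i)}$ solve the scalar version of (11), with cone $[0,\infty)$ and noise $s_i\langle u_i,g_j\rangle$. The array $V^T(\theta^{(i)})_i$ is feasible by (12), because $S_k-V^TVS_k$ is orthogonal to $C$. Its expected squared norm is at most $\sum_{s_i\ne0}h_iH_L/2=qH_L/2$.

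**Proof of (2).** Let $\theta^*$ be the minimizer for length $l$, extended by zeros. With $\theta_j$ as in (13), consider the array $(\theta^*_j+\theta_{\max(j,l)})_{j\le L}$.

It satisfies the constraints with $k\le l$ because $-\theta_l\in C^\circ$. It satisfies those with $k>l$ by (13) and $-\theta_j^*\in C^\circ$. The added array has expected squared norm at most $4\delta(1+\log(L/l))$. Minkowski's inequality gives (2). ∎

### B.5 Proof of Theorem 6

By scaling, take $\sigma=1$. Implied constants may depend on all the fixed quantities.

**Local geometry.** For jump $k$, with signs $s_i$, put
$$
v_k=(X^TX)^{1/2}\gamma_k,\qquad z_k=\sum_is_iu_i,\qquad \mathcal F_k=z_k+\sum_{s_i=0}[-1,1]u_i .
$$
Then $\mathcal F_k$ is the face of $Z$ on which $\langle\cdot,v_k\rangle$ is maximal. By Farkas' lemma, $C_k^\circ$ is generated by the vectors $-s_iu_i$ with $s_i\ne0$ and $\pm u_i$ with $s_i=0$. We use three consequences.

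(a) $Z-x\subset C_k^\circ$ for every $x\in\mathcal F_k$.

(b) $z_k+x\in Z$ for all sufficiently short $x\in C_k^\circ$. Indeed, short vectors in a finitely generated cone have representations with small coefficients.

(c) $\mathrm{dist}(x,\mathcal F_k)=O(\langle z_k-x,v_k\rangle)$ for $x\in Z$. Indeed, if $x=\sum_ia_iu_i$, the distance is at most $\sum_{s_i\ne0}(1-s_ia_i)|u_i|$, while the inner product equals $\sum_{s_i\ne0}(1-s_ia_i)|\langle u_i,v_k\rangle|$.

Let $d$ be the distance from $g$ to the set of $\dot w\in A_M(\lambda Z)$ with $w_{\tau_k}=\lambda z_k$ for all $k$. Let $\hat w$ be the path with increments $\hat a$. By (1) with $\bar\beta=\beta^*$, and by (3),
$$
|\hat\beta-\beta^*|^2+2\sum_k\langle\lambda z_k-\hat w_{\tau_k},v_k\rangle\le d^2 . \tag{14}
$$
Every term on the left is nonnegative.

**Upper bound.** Put $L=\lfloor M/(\log M)^{3/4}\rfloor$ and $l=\lfloor L/\log M\rfloor$. On the $L$ steps to the right of $\tau_k$, take the minimizer $\theta$ in (11) for the cone $C_k$, and set $\tilde w_j=S_j-\sum_{i\le j}\theta_i\in C_k^\circ$. Here time is counted from $\tau_k$.

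The first $l$ entries of $\theta$ are feasible for length $l$. By Theorem 5,
$$
\mathbb E\sum_{j>l}|\theta_j|^2\le\mathcal I_L(C_k)-\mathcal I_l(C_k)=O\big(\sqrt{\log M\log\log M}\big).
$$
Moreover,
$$
\max_j|\tilde w_j|\le\max_j|S_j|+\sqrt l\,|\theta|+\sqrt L\Big(\sum_{j>l}|\theta_j|^2\Big)^{1/2}.
$$
Hence $\mathbb E\max_j|\tilde w_j|^2=O(L\sqrt{\log M\log\log M})=o(\lambda^2)$.

Repeat the construction to the left of $\tau_k$, with the noise reversed and negated. By (b), on an event $\Omega$ of probability tending to one, all $2J$ paths $\lambda z_k+\tilde w$ lie in $\lambda Z$. For large $M$ the windows around different jumps are disjoint.

Apply (8) with $w$ equal to these paths on their windows and zero elsewhere. Let $w'$ be the optimal pinned path in $\lambda Z$, whose expected squared residual is $O(1)$ by (4). Take $\chi_j=\sum_k(1-|j-\tau_k|/L)_+$. The joined path equals $\lambda z_k$ at each $\tau_k$, so
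$$
\mathbb E[d;\Omega]\le\Big(2\sum_k\mathcal I_M(C_k)\Big)^{1/2}+O(1)+O(\lambda/\sqrt L).
$$
The last term is $O((\log M)^{3/8})$, which is negligible because $\mathcal I_M(C_k)\ge H_M/2$.

The distance $d$ is a $1$-Lipschitz function of $g$, so $\mathrm{Var}(d)\le1$ by the Gaussian Poincaré inequality. Thus $\mathbb P(\Omega)\,\mathbb Ed\le\mathbb E[d;\Omega]+1$, and
$$
\mathrm{Risk}\le\mathbb Ed^2\le(2+o(1))\sum_k\mathcal I_M(C_k). \tag{15}
$$

**Lower bound.** Let $x_k$ be the point of $\lambda\mathcal F_k$ nearest to $\hat w_{\tau_k}$. By (c), (14) and (15),
$$
\mathbb E|\hat w_{\tau_k}-x_k|=O(\log M).
$$
Put $b=\lceil(\log M)^3\rceil$ and $L'=\lfloor\eta M/b\rfloor$. Here $\eta>0$ is fixed and small enough that the $2J$ one-sided windows of length $bL'$ next to the jumps are disjoint and lie in the chain.

On the window to the right of $\tau_k$, let $\tilde g_m$ be $b^{-1/2}$ times the sum of the noise over the $m$th block of length $b$. These vectors are independent standard Gaussians. Set
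$$
\tilde w_0=0,\qquad \tilde w_m=b^{-1/2}(\hat w_{\tau_k+mb}-x_k)\quad(1\le m\le L').
$$
By (a), this path lies in $C_k^\circ$.

Let $\tilde d^{\,2}$ be the minimum in (11) for the noise $\tilde g$ and length $L'$. Since $\hat\beta-\beta^*=g-\hat a$, Cauchy–Schwarz on each block gives
$$
\tilde d\le\Big(\sum_{j=\tau_k+1}^{\tau_k+bL'}|\hat\beta_j-\beta_j^*|^2\Big)^{1/2}+b^{-1/2}|\hat w_{\tau_k}-x_k| .
$$
The last term tends to zero in probability.

We have $\mathrm{Var}(\tilde d)\le1$. Also, $\mathbb E\tilde d^{\,2}=\mathcal I_{L'}(C_k)\sim\mathcal I_M(C_k)\to\infty$ by (2), because $\log(M/L')=O(\log\log M)$. So $\tilde d^{\,2}/\mathcal I_M(C_k)\to1$ in probability.

By Fatou's lemma, the risk on this window is at least $(1-o(1))\mathcal I_M(C_k)$. The left window is treated in the same way. Summing over the $2J$ windows matches (15). The final display of the theorem follows from Theorem 5. ∎
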